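\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ch}{\mathbb{C}}

\begin{document}

\title{A Pathwise Proof of Bootstrap Consistency for Current Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sen and Xu on the consistency of model based bootstrap methods for current status data. The entire cumulative sum diagram is written, exactly, as a convex function plus one Brownian path read at random times. A single moment bound controls these times, and the bootstrap estimator then converges path by path. No functional limit theorem, argmax theorem or preliminary rate of convergence is used. The consistency of the smoothed bootstrap follows under weaker assumptions than before. The same construction shows that bootstrapping from the nonparametric maximum likelihood estimator is inconsistent, because it produces a heavier tail than Chernoff's distribution.
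\end{abstract}

\section{Introduction}\label{Intro}
Current status data arise when each subject is examined once, and the examination reveals only whether an event has already happened. Let $X_1,X_2,\ldots\sim F$ be the event times and $T_1,T_2,\ldots\sim G$ the examination times, all independent. One observes $(T_i,\Delta_i)$, $i\le n$, where $\Delta_i=\mathbf 1_{X_i\le T_i}$. Throughout, $F$ and $G$ are continuously differentiable at $t_0$, with derivatives $f(t_0)>0$ and $g(t_0)>0$. In particular $0<F(t_0)<1$. The nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$ satisfies
\begin{equation}\label{eq:lim}
n^{1/3}\{\tilde F_n(t_0)-F(t_0)\}\stackrel{d}{\to}\kappa\Ch,\qquad
\kappa=\Big[\frac{4F(t_0)\{1-F(t_0)\}f(t_0)}{g(t_0)}\Big]^{1/3};
\end{equation}
see \cite{GW92}. Here $\Ch$ is the minimizer of $\Z(t)+t^2$, and $\Z$ is a standard two-sided Brownian motion.

A model based bootstrap keeps the $T_i$ fixed and draws new responses from an estimator $F_n$ of $F$. The main theorem of \citet[Theorem 2.1]{SX13} says that this reproduces the limit in \eqref{eq:lim} whenever $F_n$ is consistent and has the correct slope on the scale $n^{-1/3}$. They deduce that a smoothed NPMLE is a valid choice of $F_n$, and they also find that the NPMLE itself is not.

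The proofs of such limit theorems known to us have two probabilistic parts: a functional limit theorem on compact sets, and an estimate showing that distant observations do not matter. This scheme goes back to \cite{PR69} and \cite{B70}; see also \cite{W81}, \cite{L82} and \cite{AH06}. Sen and Xu obtain the first part from a three-term decomposition, the Lindeberg--Feller theorem and a tightness criterion. They obtain the second from the rate theorem of \citet[Theorem 3.4.1]{VW96}, and then pass to the limit in an argmin. \cite{CJN24} also proceed through tightness and an argmax theorem. \cite{SBW10} and \cite{HK22} combine the Koml\'os--Major--Tusn\'ady approximation with localization estimates. \cite{MSK23} treat triangular arrays of identically distributed pairs by localizing the min--max formula.

In this paper both parts are replaced by one identity. Generate the Bernoulli responses from successive exits of a Brownian path from intervals, as in \cite{S65}. The rescaled cumulative sum diagram is then \emph{equal} to its convex mean plus that path, read at the exit times. The accumulated error in $n$ exit times is of order $n^{1/2}$, while the time unit of the problem is of order $n^{2/3}$. Hence the clock is accurate over the \emph{whole sample} at once. Since a Brownian path grows at most linearly, what remains is a deterministic remark on lines lying below a graph.

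The embedding is the textbook route to Donsker's theorem \citep[Chapter 5]{MP10}, and Brownian embeddings are familiar in monotone estimation; see, e.g., \cite{D07}. Passing to the limit in the convex minorant itself is also the approach of \cite{AH06} and \cite{SBW10}. Our contribution is the observation that the elementary embedding, applied to the whole diagram, makes a separate localization estimate unnecessary.

Section~\ref{CS} states the three current status theorems of Sen and Xu, with their numbering and in somewhat stronger forms. Their theorem on a one-step estimator under case 2 censoring is not treated here. The main theorem is proved in Section~\ref{PfMain} of the Appendix, without assuming \eqref{eq:lim}. The other two are proved in Section~\ref{PfRest}.

\section{Current status model}\label{CS}

\subsection{A local condition for consistency}
Let $F_n$ be a nondecreasing $[0,1]$-valued function computed from the data. Given the data, draw independent $\Delta_i^*\sim\mbox{Bernoulli}(F_n(T_i))$, and let $\tilde F_n^*$ be the NPMLE based on $\{(T_i,\Delta_i^*)\}_{i=1}^n$. As usual, an NPMLE is taken to be a right-continuous step function that jumps only at examination times.

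\begin{theorem}\label{thm:main}
Let $t_n\to t_0$ be nonrandom. Suppose that, for every $u\in\mathbb R$, almost surely
\begin{equation}\label{cond}
F_n(t_n)\to F(t_0),\qquad n^{1/3}\{F_n(t_n+un^{-1/3})-F_n(t_n)\}\to f(t_0)u.
\end{equation}
Then, almost surely, the conditional distribution of $n^{1/3}\{\tilde F_n^*(t_n)-F_n(t_n)\}$ given the data converges weakly to that of $\kappa\Ch$.
\end{theorem}

The theorem of Sen and Xu is the case $t_n=t_0$, with the additional assumption that $F_n\to F$ uniformly. When $F_n=F$, the bootstrap sample has the law of the original sample. Theorem~\ref{thm:main} therefore contains \eqref{eq:lim}, and every scheme satisfying \eqref{cond} at $t_n=t_0$ is strongly consistent. The freedom to move $t_n$ is used in Theorem~\ref{thm:smooth}.

\subsection{Inconsistency of the NPMLE bootstrap}
Take $F_n=\tilde F_n$ and write $\gamma_n^*=n^{1/3}\{\tilde F_n^*(t_0)-\tilde F_n(t_0)\}$.

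\begin{theorem}\label{thm:incons}
There is an absolute constant $c_0$ such that, for all $r\ge1$,
$$\liminf_{n\to\infty}P(\gamma_n^*>\kappa r)\ge e^{-r^3/6-c_0r^2},\qquad P(\Ch\ge r)\le e^{-r^3/2}.$$
Hence the unconditional law of $\gamma_n^*$ does not converge to that of $\kappa\Ch$, and this bootstrap is inconsistent.
\end{theorem}

Sen and Xu, following \cite{SBW10}, identify the unconditional limit of $\gamma_n^*$ and state without further argument that it differs from $\kappa\Ch$. The tail bounds supply this step.

\subsection{Consistency of the smoothed bootstrap}
Let $K$ be a continuous probability density with compact support, say in $[-1,1]$, and let $\bar K$ be its distribution function. For a bandwidth $h=h_n$, the smoothed NPMLE of \cite{GJW10} is
$$\check F_{n,h}(t)=\int\bar K\{(t-s)/h\}\,d\tilde F_n(s).$$

\begin{theorem}\label{thm:smooth}
Take $F_n=\check F_{n,h}$, where $h\to0$ and $n^{1/3}h\to\infty$. Then the conditional distribution of $n^{1/3}\{\tilde F_n^*(t_0)-\check F_{n,h}(t_0)\}$ given the data converges weakly to that of $\kappa\Ch$, in probability.
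\end{theorem}

Sen and Xu use a uniform rate of convergence for $\tilde F_n$. For this they assume $n^{1/3}h/\log n\to\infty$, a compact support, and global bounds on $f$, $g$ and $g'$. These assumptions are not needed here.

\section{Appendix: Proofs of the Theorems}
We write $L$ for the greatest convex minorant. Besides textbook probability, two facts are taken from the literature.
\begin{itemize}
\item[(a)] The cumulative sum diagram consists of the points $(\sum_i\mathbf 1_{T_i\le t},\sum_i\Delta_i\mathbf 1_{T_i\le t})$, $t\in\mathbb R$. The NPMLE at $T_j$ is the left derivative of the greatest convex minorant of this diagram at $\sum_i\mathbf 1_{T_i\le T_j}$ \citep{GW92}.
\item[(b)] The minimizer defining $\Ch$ is almost surely unique \citep[Lemma 2.6]{KP90}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{PfMain}
The following lemma is the only probability estimate in the proof.

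\begin{lemma}\label{lem:sum}
For each $n$, let $\eta_{n,1},\eta_{n,2},\ldots$ be at most $n$ independent random variables, and suppose $\sup_{n,j}E\eta_{n,j}^8<\infty$. Then, whatever the dependence between rows,
$$\max_k\Big|\sum_{j\le k}(\eta_{n,j}-E\eta_{n,j})\Big|=o(n^{2/3})\quad\mbox{almost surely.}$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
The eighth moment of the centered row sum is $O(n^4)$, since a term of its expansion vanishes if some index occurs exactly once. By Doob's inequality, the maximum exceeds $\epsilon n^{2/3}$ with probability $O(n^{-4/3})$. Apply the Borel--Cantelli lemma.
\end{proof}

We choose units in which the limit will be $\Z(t)+t^2$:
$$\sigma^2=F(t_0)\{1-F(t_0)\},\qquad\delta=\frac{\kappa}{2}n^{-1/3},\qquad N=\frac{\sigma^2}{\delta^2}=\frac{\kappa g(t_0)}{f(t_0)}n^{2/3}.$$
For each $n$, let $Y_j$, $-m<j\le n-m$, be independent Bernoulli variables with nondecreasing means $p_j$. The dependence of $m$, $Y_j$ and $p_j$ on $n$ is suppressed. Given numbers $a_n\to F(t_0)$, define on $I_n=[-m/N,(n-m)/N]$
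$$\V_n(t)=\int_0^t\frac{Y_{\lceil Ns\rceil}-a_n}{\delta}\,ds,\qquad
\Psi_n(t)=\int_0^t\frac{p_{\lceil Ns\rceil}-a_n}{\delta}\,ds.$$
Both functions are linear between the grid points $k/N$, and $\Psi_n$ is convex.

Tied examination times remove points from the diagram. To allow for this, $L\V_n$ means the largest convex function on $I_n$ that lies below $\V_n$ on a given set $S_n$ of grid points of $I_n$. We assume that $S_n$ contains the endpoints of $I_n$ and, for each $M$, eventually contains every $k/N\in[-M,M]$.

\begin{lemma}\label{lem:path}
Suppose $\Psi_n\to\Psi$ pointwise on $\mathbb R$, where $\Psi$ is finite and $\Psi(t)/|t|\to\infty$ as $|t|\to\infty$. Then all rows $(Y_j)$ can be constructed from one Brownian motion $\Z$ in such a way that, almost surely, $L\V_n\to L(\Z+\Psi)$ pointwise on $\mathbb R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(i) \emph{The identity.} Put $\tau_0=0$. For $j\ge1$ take the smallest $\tau_j\ge\tau_{j-1}$, and for $j\le0$ the largest $\tau_{j-1}\le\tau_j$, such that
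$$Y_j:=p_j+N\delta\{\Z(\tau_j)-\Z(\tau_{j-1})\}\in\{0,1\}.$$
A standard Brownian motion first hits $\{-p,1-p\}$ at $1-p$ with probability $p$. The hitting time has mean $p(1-p)$, and it is at most the exit time from $(-1,1)$, which has all moments. Note that $(N\delta)^2=N\sigma^2$. By scaling, the strong Markov property and the independence of the two halves of $\Z$, the $Y_j$ are independent Bernoulli$(p_j)$ variables. Likewise the $N\sigma^2(\tau_j-\tau_{j-1})$ are independent, with means $p_j(1-p_j)$ and uniformly bounded eighth moments. Telescoping gives, at every grid point of $I_n$,
\begin{equation}\label{eq:id}
\V_n(k/N)=\Z(\tau_k)+\Psi_n(k/N).
\end{equation}

(ii) \emph{The clock.} Apply Lemma~\ref{lem:sum} on each side of $0$. Almost surely,
\begin{equation}\label{eq:clock}
\tau_k=\int_0^{k/N}\frac{p_{\lceil Ns\rceil}(1-p_{\lceil Ns\rceil})}{\sigma^2}\,ds+o(1)\quad\mbox{uniformly in }-m\le k\le n-m.
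\end{equation}
Fix a continuous path for which \eqref{eq:clock} holds and $\Z(t)/t\to0$ as $|t|\to\infty$. The rest of the proof is deterministic.

Being convex, the $\Psi_n$ converge uniformly and have bounded slopes on each compact set. Thus $p_j=a_n+O(\delta)\to F(t_0)$ uniformly for bounded $j/N$, and \eqref{eq:clock} gives $\tau_k-k/N\to0$ uniformly for bounded $k/N$. By \eqref{eq:id} and linear interpolation,
\begin{equation}\label{eq:local}
\V_n\to\V:=\Z+\Psi\quad\mbox{uniformly on compacta.}
\end{equation}
For large $n$, \eqref{eq:clock} also gives $|\tau_k|\le1+\sigma^{-2}|k|/N$ for all $k$. Since $|\Z(t)|/(1+|t|)$ is bounded, there is a constant $c>0$ such that, for large $n$,
\begin{equation}\label{eq:global}
\V_n(t)\ge\Psi_n(t)-c(1+|t|),\qquad t\in S_n.
\end{equation}

(iii) \emph{The minorant.} As $\V(t)/|t|\to\infty$, the function $L\V$ is finite and is the supremum of the lines below $\V$. Let $\ell(t)=\alpha+\beta t$ be such a line, and put $b=2c+|\alpha|+|\beta|$. Choose $M\ge1$ with $\Psi(\pm M)>bM$. For large $n$, convexity and $\Psi_n(0)=0$ give $\Psi_n(t)\ge b|t|$ when $|t|\ge M$. So $\V_n\ge\ell$ on $S_n\setminus[-M,M]$ by \eqref{eq:global}, while $\V_n\ge\ell-o(1)$ uniformly on $[-M,M]$ by \eqref{eq:local}. Hence $L\V_n\ge\ell-o(1)$, and taking the supremum over $\ell$ gives $\liminf L\V_n\ge L\V$.

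Conversely, $L\V_n(t)\le\V_n(t)$ for each fixed $t$ and all large $n$. Therefore $\limsup L\V_n$ is a convex function below $\V$, and so it is at most $L\V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu_n(u)=\#\{i\le n:T_i\le t_n+un^{-1/3}\}$ and $m=\nu_n(0)$. By Lemma~\ref{lem:sum} and the mean value theorem for $G$, almost surely
\begin{equation}\label{eq:count}
\nu_n(u)-m=n^{2/3}\{g(t_0)u+o(1)\}\quad\mbox{for all rational }u.
\end{equation}
Almost every data sequence satisfies \eqref{eq:count}, satisfies \eqref{cond} for all rational $u$, and has no tied examination times near $t_0$. Fix such a sequence. By \eqref{eq:count}, both $m/N$ and $(n-m)/N$ tend to infinity.

Label the ordered examination times as $T_{(j)}$, $-m<j\le n-m$, so that $T_{(0)}\le t_n<T_{(1)}$. Let $Y_j$ be the corresponding bootstrap responses, with means $p_j=F_n(T_{(j)})$, and put $a_n=F_n(t_n)$. Let $S_n$ omit the points $k/N$ with $T_{(k)}=T_{(k+1)}$. By (a),
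\begin{equation}\label{eq:slope}
\delta^{-1}\{\tilde F_n^*(T_{(j)})-a_n\}\ \mbox{ is the slope of $L\V_n$ on }\ \big((j-1)/N,\,j/N\big).
\end{equation}

If $u<\kappa s/f(t_0)<v$ with $u$ and $v$ rational, then \eqref{eq:count} shows that eventually
$$t_n+un^{-1/3}<T_{(\lceil Ns\rceil)}\le t_n+vn^{-1/3}.$$
In particular $T_{(\lceil Ns\rceil)}\to t_0$ for every $s$, so $S_n$ is as required. Moreover, \eqref{cond} and the monotonicity of $F_n$ give $(p_{\lceil Ns\rceil}-a_n)/\delta\to2s$. These functions of $s$ are monotone, so bounded convergence yields $\Psi_n(t)\to t^2$. By Lemma~\ref{lem:path} we may assume that $L\V_n\to L\V$ almost surely, where $\V(t)=\Z(t)+t^2$.

It remains to identify the one-sided derivatives $D_-\le D_+$ of $L\V$ at $0$, which we do by the switching argument of \cite{G85}. Fix $x$. Completing the square and using the stationarity of Brownian increments and (b), we see that $\V(t)-xt$ has an almost surely unique minimizer $U$, distributed as $\Ch+x/2$. A line of slope $x$ supports $L\V$ at $U$. Thus $U>0$ implies $D_+\le x$, and $U<0$ implies $D_-\ge x$. For all but countably many $x$, it follows that
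$$P(-2\Ch\le x)\le P(D_+\le x)\le P(D_-\le x)\le P(-2\Ch\le x).$$
So $D_-=D_+$ almost surely, and their common value is distributed as $2\Ch$, because $\Ch$ is symmetric.

For every $\epsilon>0$, the left derivative of $L\V_n$ at $0$ lies between its chord slopes on $[-\epsilon,0]$ and $[0,\epsilon]$. It therefore converges almost surely to $D_-$. By \eqref{eq:slope} with $j=0$, this derivative equals $(2/\kappa)n^{1/3}\{\tilde F_n^*(t_n)-F_n(t_n)\}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:incons} and \ref{thm:smooth}}\label{PfRest}
Theorem~\ref{thm:incons} uses two further classical facts. The first is the formula of \cite{D49},
\begin{equation}\label{eq:line}
P\{\Z(t)\ge a+bt\mbox{ for some }t\ge0\}=e^{-2ab},\qquad a,b>0.
\end{equation}
It shows that the symmetric set $A=\{z:|z(t)|\le1+|t|\mbox{ for all }t\}$ satisfies $P(\Z\in A)\ge\rho:=1-4e^{-2}>0$. The second is the shift inequality of \cite{B77}: if $w$ is absolutely continuous, $w(0)=0$ and $\int(w')^2<\infty$, then
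\begin{equation}\label{eq:shift}
P(\Z-w\in A)=e^{-\frac12\int(w')^2}E\Big[\mathbf 1_A(\Z)\cosh\int w'\,d\Z\Big]\ge\rho\,e^{-\frac12\int(w')^2}.
\end{equation}
The equality is the Cameron--Martin formula, averaged over $\Z$ and $-\Z$.
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:incons}]
Condition on the examination times. As in the preceding proof with $F_n=F$ and $t_n=t_0$, construct the \emph{original} responses from $\Z$, so that $L\V_n\to L\V$ with $\V(t)=\Z(t)+t^2$.

Given $\Z$, consider the bootstrap responses, again with $a_n=F(t_0)$. By \eqref{eq:slope}, applied to $\tilde F_n$, their diagram $\V_n^*$ has mean $L\V_n-L\V_n(0)$. The limit $L\V-L\V(0)$ grows superlinearly, because $\V$ lies above lines of every slope. Lemma~\ref{lem:path}, with an independent Brownian motion $\Z^*$, now gives $L\V_n^*\to L\V^*-L\V(0)$, where $\V^*=\Z^*+L\V$. Since $2\gamma_n^*/\kappa$ is the difference of the left derivatives of $L\V_n^*$ and $L\V_n$ at $0$, comparison with chords gives, almost surely,
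\begin{equation}\label{eq:Gamma}
\liminf_n2\gamma_n^*/\kappa\ge\Gamma:=\{L\V^*(0)-L\V^*(-1)\}-\{L\V(1)-L\V(0)\}.
\end{equation}

We make $\Gamma$ large by letting $\Z$ create a large kink at $1$ and letting $\Z^*$ move it to $-1$. Put $y=r+10$. For $q=\pm1$ define $Q_q$ by $Q_q(0)=0$ and
$$Q_q'(t)=\min(2t,-y)\ \mbox{ for }t<q,\qquad Q_q'(t)=\max(2t,y)\ \mbox{ for }t>q.$$
Then $\int\{Q_1'(t)-2t\}^2dt=y^3/3+4y$ and $\int(Q_{-1}'-Q_1')^2=8y^2$. By \eqref{eq:shift} and independence, the event
$$E=\{\V-Q_1\in A\}\cap\{\Z^*-(Q_{-1}-Q_1)\in A\}$$
has probability at least $\rho^2\exp(-y^3/6-4y^2-2y)$.

On $E$ we have $|\V-Q_1|\le2+|t-1|$. The function $Q_1-2-|t-1|$ is convex, so also $|L\V-Q_1|\le2+|t-1|$. Adding the bound on $\Z^*$ gives $|\V^*-Q_{-1}|\le6+2|t+1|$. The function $Q_{-1}-6-2|t+1|$ is convex too, so $|L\V^*-Q_{-1}|\le6+2|t+1|$. On $(-1,1)$ we have $Q_{-1}'=y$ and $Q_1'=-y$. Hence, on $E$,
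$$\Gamma\ge(y-14)-(-y+5)=2r+1.$$
The first bound of the theorem follows from \eqref{eq:Gamma} and Fatou's lemma, which also removes the conditioning on the examination times.

If $\Ch\ge r$, then $-\Z(\Ch)\ge\Ch^2\ge r^2/2+r\Ch/2$. So \eqref{eq:line} gives $P(\Ch\ge r)\le e^{-r^3/2}$. For large $r$, the two bounds and the portmanteau theorem rule out $\gamma_n^*\stackrel{d}{\to}\kappa\Ch$. Consistency of the bootstrap would imply this convergence, by \eqref{eq:lim} and bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Fix $w\in\mathbb R$. Theorem~\ref{thm:main} with $F_n=F$ and $t_n=t_0+hw$ gives $\tilde F_n(t_n)-F(t_n)=O_p(n^{-1/3})=o_p(h)$. Hence
$$R_n(w):=h^{-1}\{\tilde F_n(t_0+hw)-F(t_0)\}\to f(t_0)w\quad\mbox{in probability.}$$
Every subsequence has a further subsequence along which this holds almost surely for all rational $w$. Along it, the measures $dR_n$ converge vaguely to $f(t_0)\,dw$. Also $\check F_{n,h}(t_0)\to F(t_0)$, since $\check F_{n,h}(t_0)$ lies between $\tilde F_n(t_0-h)$ and $\tilde F_n(t_0+h)$. By the mean value theorem, for some $v_n$ with $|v_n|\le|u|/(n^{1/3}h)\to0$,
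$$n^{1/3}\{\check F_{n,h}(t_0+un^{-1/3})-\check F_{n,h}(t_0)\}=u\int K(v_n-w)\,dR_n(w)\to f(t_0)u,$$
because $K$ is uniformly continuous with compact support. Thus \eqref{cond} holds along the further subsequence. Theorem~\ref{thm:main}, with $F_n=F$ for the remaining $n$, gives almost sure convergence of the conditional distributions along it. This proves convergence in probability.
\end{proof}

\end{document}
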